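# What the volumes under the ROC surface can detect: sharp crossing and amplitude bounds for order-free screening with competing risk outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract**
With $K$ event statuses, a marker has $K!$ volumes under the ROC surface (VUS), one for each ordering of the statuses. To remove their ordinal assumption, Qu and Cheng (2023) suggested screening by the volume farthest from $1/K!$, and left its properties open. Call a marker invisible if all its volumes equal $1/K!$, and let $\delta$ be the largest Kolmogorov distance between a status-specific distribution function and the average of the $K$ functions. We prove two sharp results for arbitrary distributions. First, an invisible marker is either independent of the status or has two status-specific distribution functions that cross at least $K-1$ times. If no two cross more than $r\le K-2$ times, some volume differs from $1/K!$ by at least $\delta^{r+2}$ times a constant depending on $K$. Neither $K-1$ nor the exponent $r+2$ can be improved. Second, with no restriction on crossings, the supremum of $\delta$ over invisible markers is $\{\pi/2+o(1)\}/K$ as $K\to\infty$. With two competing events, the six volumes therefore detect every association between marker and status in single-marker location-scale, quadratic multinomial logistic and cause-specific Cox models. For fixed $K$ and independent censoring, we obtain sure screening of markers with at most $K-2$ crossings and sufficiently large $\delta$.

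**Keywords** Biomarker evaluation · Crossing distribution functions · Model-free screening · Moment problem · Sure screening property

## 1 Introduction

A screening rule can retain only those covariates that its population index distinguishes from noise. Sure screening theorems, beginning with Fan and Lv (2008), assume that the index of each important covariate stays away from its null value, and then show that sampling error does not close the gap. Rank-based indices have been treated in this way for censored outcomes (Song et al. 2014) and for one cause among competing risks (Chen et al. 2022). For a model-free index, one must also ask which associations satisfy the assumption.

The VUS is the probability that marker values drawn from several groups, one from each, fall in a stated order (Scurfield 1996; Mossman 1999; Nakas and Yiannoutsos 2004). Li and Fine (2008) applied multi-class ROC volumes to microarray data, and Zhang et al. (2022) adapted the VUS to ordinal competing risks. Qu and Cheng (2023) proved sure screening for markers whose VUS is separated from $1/6$. They identified the ordinal assumption as a limitation, suggested using all six orderings instead, and left the resulting index for future study. Its sampling error is easy to control. The difficulty lies in the population, because a marker can determine the status exactly and still have all six volumes equal to $1/6$.

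One special case is classical. Suppose that all but one of $K$ groups share a continuous distribution, which we may take to be uniform. The volumes are then equal exactly when the remaining group has the first $K-1$ moments of the uniform law. The Chebyshev–Markov–Stieltjes theory shows that the two distribution functions must coincide or cross at least $K-1$ times, and that they lie within $O(1/K)$ of each other (Karlin and Studden 1966; Szegő 1975). In general there is no common reference distribution. Each volume uses each group only once, so the powers and squares on which moment arguments rely are unavailable.

Unequal distributions with equal volumes are also known as permutation-fair dice. Ford et al. (2023) and Gavenčiak et al. (2026) construct such dice, and Turvey (2026) studies the laws on permutations that arise from independent variables. To our knowledge, the shape and size of the differences that can escape all $K!$ volumes have not been determined.

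We show that both classical limits hold when all $K$ distributions are arbitrary. Theorem 1 gives the exact number of crossings that a marker needs in order to be missed. Below that number, it gives the exact worst-case order of the signal for fixed $K$. Theorem 2 gives the largest separation that can be missed, with its asymptotic constant as $K\to\infty$. Section 2 defines the index, Section 3 states the results and their consequence for screening, and Section 4 gives examples. Proofs follow the discussion in Section 5.

## 2 Method

### 2.1 Volumes under the ROC surface

Let $T$ be the time of the first event and $\epsilon\in\{1,\dots,K-1\}$ its cause, where $K\ge2$. At a fixed time $t_0$, the status is $Y=\epsilon$ if $T\le t_0$ and $Y=K$ otherwise. Every status is assumed to have positive probability.

For a real marker $Z$, let $F_k$ be the distribution function of $Z$ given $Y=k$. Let $W_1,\dots,W_K$ be independent with $W_k\sim F_k$. For a permutation $\sigma$, put

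$$V_\sigma=P(W_{\sigma(1)}<\dots<W_{\sigma(K)}),$$

with ties broken uniformly at random. For $K=3$, $V_{123}$ is the index of Qu and Cheng (2023). Define

$$U=\max_\sigma\Big|V_\sigma-\frac1{K!}\Big|,\qquad \Delta=\sum_\sigma\Big|V_\sigma-\frac1{K!}\Big|,$$

so that $\Delta/K!\le U\le\Delta$. A marker is *invisible* if $\Delta=0$.

We describe a marker by the amplitude and the shape of its association with $Y$. Its *amplitude* is

$$\delta=\max_k\sup_z|F_k(z)-\bar F(z)|,\qquad \bar F=\frac1K\sum_kF_k .$$

Thus $\delta=0$ exactly when $Z$ is independent of $Y$. We say that $F_i$ and $F_j$ *cross at least $s$ times* if $F_i-F_j$ takes nonzero values of alternating sign at $s+1$ increasing points. Stochastically ordered distributions do not cross.

### 2.2 Screening procedure

Let $\mathbf Z=(Z_1,\dots,Z_p)$ be the markers and $C$ the censoring time. We observe $n$ independent copies of $(X,\eta,\mathbf Z)$, where $X=\min(T,C)$ and $\eta=\epsilon I(T\le C)$. Let $\hat G$ be the Kaplan–Meier estimator of $G(t)=P(C>t)$. As in Zhang et al. (2022), we use the weights

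$$\hat w_{ik}=\frac{I(X_i\le t_0,\eta_i=k)}{\hat G(X_i-)}\quad(k<K),\qquad \hat w_{iK}=\frac{I(X_i>t_0)}{\hat G(t_0)} .$$

Let $\chi_\sigma(z_1,\dots,z_K)$ be the probability that its arguments have order $\sigma$ after random tie-breaking. For marker $l$, set

$$\hat V_{l\sigma}=\frac{\sum \hat w_{i_11}\cdots\hat w_{i_KK}\,\chi_\sigma(Z_{i_1l},\dots,Z_{i_Kl})}{\sum \hat w_{i_11}\cdots\hat w_{i_KK}},$$

where both sums run over distinct $i_1,\dots,i_K$. The order-free rule selects

$$\hat{\mathscr M}=\Big\{l:\ \max_\sigma|\hat V_{l\sigma}-1/K!|\ge\gamma_n\Big\}.$$

## 3 Sure screening property

### 3.1 Crossings

For $r\ge0$, write $c_r=\big[2\,(r+1)!\,\{3(r+1)\}^{r+2}\big]^{-1}$.

**Theorem 1** *Let $0\le r\le K-2$.*

*(a) If no two of $F_1,\dots,F_K$ cross more than $r$ times, then*

$$\Delta\ge c_r\,\delta^{r+2}.$$

*In particular, an invisible marker is either independent of $Y$ or has two status-specific distribution functions that cross at least $K-1$ times.*

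*(b) Suppose that the $K$ distributions are mutually absolutely continuous and that exchanging statuses $i$ and $j$ leaves every $V_\sigma$ unchanged. Then $F_i=F_j$, or these two functions cross at least $K-1$ times.*

*(c) There is an invisible marker with $\delta>0$ and positive polynomial densities on $[0,1]$ for which no pair crosses more than $K-1$ times. For each $r\le K-2$, there are markers as in (a) with $\delta\downarrow0$ and $\Delta=O(\delta^{r+2})$.*

Part (a) needs no smoothness or common support. Part (b) says that each additional status lets the volumes resolve one more crossing between a given pair, whatever the distribution of that status within the stated class. With two competing events, the order-free index detects every dependent marker whose distribution functions cross at most once, and its worst-case signal has order $\delta^3$.

**Corollary 1** *Let $K\ge3$. In each of the following cases, a marker is invisible if and only if it is independent of $Y$.*

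*(i) $F_1,\dots,F_K$ belong to one location-scale family.*

*(ii) Each $\log\{P(Y=k\mid Z=z)/P(Y=K\mid Z=z)\}$ is a polynomial in $z$ of degree at most $K-1$.*

*(iii) Given $Z=z$, the cumulative cause-specific hazards are $e^{\beta_cz}\Lambda_c(t)$, $c=1,\dots,K-1$, with $\Lambda_c$ continuous and finite on $[0,t_0]$.*

In (ii) and (iii) the distribution of $Z$ is arbitrary. In (iii) the coefficients may have different signs, and the baseline hazards need not be proportional.

### 3.2 Amplitude

The next theorem places no restriction on the shape of the distributions.

**Theorem 2** *There is an absolute constant $C_0$ for which the following hold.*

*(a) Every marker with $\delta\ge C_0/K$ satisfies*

$$\Delta\ge\frac{\delta}{8}\exp\Big(-\frac{C_0}{K\delta^2}\Big).$$

*(b) For each $0<\delta_0\le1/4$, there is a marker with $\delta\ge\delta_0$ and*

$$\Delta\le4K\exp\Big(-\frac1{32K\delta_0^2}\Big).$$

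*(c) As $K\to\infty$,*

$$\sup\{\delta:\ \text{the marker is invisible}\}=\frac{\pi/2+o(1)}{K}.$$

Parts (a) and (b) identify two scales. Below amplitudes of order $1/K$, a marker can be missed entirely. For $C_0/K\le\delta_0\le(64K\log 4K)^{-1/2}$, the infimum of $\Delta$ over markers with $\delta\ge\delta_0$ is $\exp\{-\Theta(1/(K\delta_0^2))\}$. Above order $K^{-1/2}$, $\Delta$ is at least a constant multiple of $\delta$.

### 3.3 Screening under censoring

Let $\mathscr M^*$ be a set of markers to be retained, and let $U_l$ and $\delta_l$ denote $U$ and $\delta$ for marker $l$.

**Condition 1** $K$ and the law of $(T,\epsilon,C)$ do not depend on $n$. The time $T$ has a continuous distribution, $C$ is independent of $(T,\epsilon,\mathbf Z)$, and $G(t_0)>0$.

**Condition 2** There are constants $r\le K-2$, $a_0>0$ and $0\le\kappa<1/(2r+4)$ such that, for each $l\in\mathscr M^*$, no two status-specific distribution functions cross more than $r$ times and $\delta_l\ge a_0n^{-\kappa}$.

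**Theorem 3** *Assume Conditions 1 and 2 and $\log p=o(n^{1-(2r+4)\kappa})$. Take $\gamma_n=c_r(a_0n^{-\kappa})^{r+2}/(2\,K!)$. With probability tending to one, $\hat{\mathscr M}$ contains $\mathscr M^*$, contains no marker that is independent of $Y$, and has at most $2\gamma_n^{-1}\sum_lU_l$ elements.*

Condition 2 refers neither to a volume nor to an ordering of the statuses. Theorem 1(a) derives from it the signal bound that is usually assumed, and Theorem 1(c) shows that the power $r+2$ in this derivation cannot be lowered.

## 4 Examples

Both examples have $K=3$ and are exact calculations.

**A marker missed in both ordinal directions.** Let $W_1,W_2,W_3$ be centred normal variables with variances $(v_1,v_2,v_3)=(1,3,6)$. The bivariate orthant formula gives

$$V_{ijk}=\frac14-\frac1{2\pi}\arcsin\frac{v_j}{\sqrt{(v_i+v_j)(v_j+v_k)}} .$$

Hence $V_{123}=V_{321}=1/6$, and every pairwise area under the ROC curve is $1/2$. Comparing a marker with its sign reversal, as in the data analysis of Qu and Cheng (2023), shows no signal. The remaining volumes are $V_{213}=V_{312}\approx0.220$ and $V_{132}=V_{231}\approx0.114$, so the order-free index detects the marker.

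**An invisible marker that determines the status.** Consider the following weighted version of permutation-fair dice.

| Marker value | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Status | 1 | 3 | 1 | 2 | 1 | 3 | 1 | 2 |
| Probability within status | 1/6 | 1/3 | 1/6 | 3/4 | 1/3 | 2/3 | 1/3 | 1/4 |

Each of $W_1$ and $W_3$ is below 4 with probability $1/3$. When both lie on the same side of 4, their two orders are equally likely. Therefore

$$V_{123}=V_{321}=V_{213}=V_{231}=\tfrac34\cdot\tfrac29=\tfrac16,\qquad V_{132}=V_{312}=\tfrac34\cdot\tfrac1{18}+\tfrac14\cdot\tfrac12=\tfrac16 .$$

Here $F_2$ and $F_3$ cross exactly twice. If the values 5, 6 and 7 are merged, the marker remains invisible while $F_1$ and $F_3$ cross only once. Thus the absolute continuity assumption in Theorem 1(b) cannot simply be dropped.

## 5 Discussion

Using all orderings replaces the ordinal assumption by a weaker shape condition: at most $K-2$ crossings. For two competing events, this covers differences in spread and opposite effects on the two cause-specific hazards. It does not cover every association. If detection of arbitrary marginal dependence is the only goal, the Kolmogorov filter (Mai and Zou 2015) or statistics using two subjects from each group (Lehmann 1951) are preferable.

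The results also apply to dice with disjoint labels. In every permutation-fair set of $K$ dice, some two distribution functions cross at least $K-1$ times. The upper bound in Theorem 2(c) uses only the law of each individual rank. Hence, if every player's rank is uniform, no face can have probability above $\{\pi+o(1)\}/K$.

There are three limitations. All statements concern the marginal association of one marker with the status at $t_0$. The constants $c_r$ and $C_0$ are not optimized, and our value of $C_0$ makes Theorem 2(a) informative only for very large $K$. Finally, we have not determined the exact largest invisible amplitude for each fixed $K$.

## Supplementary material: proofs

### A.1 Reduction to continuous distributions

Let $\xi$ be an independent uniform variable, and replace $Z$ by

$$\bar F(Z-)+\xi\{\bar F(Z)-\bar F(Z-)\}.$$

This breaks ties at random and otherwise preserves order almost surely, so the volumes are unchanged. The new distribution functions average to the uniform one and are therefore Lipschitz on $[0,1]$.

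The curve $z\mapsto(F_1(z),\dots,F_K(z))$ changes only by reparametrization and by filling each jump with a line segment. Thus $\delta$ and the numbers of crossings are unchanged. Mutually absolutely continuous distributions now have densities that are positive almost everywhere on $[0,1]$. We use this reduction in Lemma 1, in Theorem 1(a,b), and in Theorem 2(a) and the upper bound of Theorem 2(c).

### A.2 Proof of Theorem 1

Let $\sigma'$ be the ordering $\sigma$ with statuses $i$ and $j$ exchanged, and put

$$\Delta_{ij}=\tfrac12\sum_\sigma|V_\sigma-V_{\sigma'}|\le\Delta .$$

**Lemma 1** *Suppose that $F_i$ and $F_j$ cross at most $r\le K-2$ times. Let $S$ be a set of $r$ other statuses, and let $J$ be a nonempty interval on which $|F_i-F_j|\ge\gamma>0$. Then*

$$\Delta_{ij}\ge\frac{\gamma^2}{2\,(r+1)!}\prod_{l\in S}P(W_l\in J).$$

A test function with one factor for each sign change is a classical device. Here each factor comes from a different status, and the identity below makes the two terms involving the pair $(i,j)$ have the same sign.

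*Proof.* Put $D=F_i-F_j$ and $u=(F_i+F_j)/2$. Then $D(0)=D(1)=0$ and $|dD|\le2\,du$. Choose zeros $z_1\le\dots\le z_r$ of $D$ such that $D(z)\prod_l(z-z_l)$ never changes sign. If there are fewer than $r$ crossings, place the surplus zeros at $0$.

Label the members of $S$ as $1,\dots,r$ in any order. Define

$$\phi(z)=\prod_{l=1}^r\{F_l(z)-F_l(z_l)\},\qquad \hat\phi(z)=\prod_{l=1}^r\{I(W_l<z)-F_l(z_l)\}.$$

Let $\phi_l$ and $\hat\phi_l$ be these products with factor $l$ omitted. Consider

$$h=\operatorname{sgn}(W_j-W_i)\,\hat\phi(W_i\vee W_j)-\sum_{l=1}^ru(z_l)\{I(W_i<W_l)-I(W_j<W_l)\}\,\hat\phi_l(W_l).$$

This variable depends only on the ordering of the $W$'s. It changes sign when $W_i$ and $W_j$ are exchanged, and $|h|\le r+1$. Consequently,

$$|Eh|\le(r+1)\Delta_{ij}.\tag{1}$$

By independence and integration by parts, the first term of $h$ has expectation

$$\int\phi\,(F_i\,dF_j-F_j\,dF_i)=\int\phi\,(D\,du-u\,dD)=2\int D\phi\,du+\sum_l\int Du\,\phi_l\,dF_l .$$

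The $l$th summand in $h$ has expectation $u(z_l)\int D\phi_l\,dF_l$. Therefore

$$Eh=2\int D\phi\,du+\sum_{l=1}^r\int D\,\{u-u(z_l)\}\,\phi_l\,dF_l.\tag{2}$$

Both $F_l(z)-F_l(z_l)$ and $u(z)-u(z_l)$ either vanish or have the sign of $z-z_l$. All integrands in (2) thus have the same sign, and there is no cancellation.

If $r=0$, then $|Eh|=2\int|D|\,du\ge\int|D|\,|dD|\ge\gamma^2$, and (1) proves the lemma.

Suppose that $r\ge1$. No $z_l$ belongs to $J$. Let $a$ of them lie to its left, and put $k=\min(a+1,r)$. For $z\in J$,

$$|u(z)-u(z_k)|\ge\tfrac12|D(z)-D(z_k)|\ge\gamma/2 .$$

For $l<k$, the point $z_l$ lies to the left of $J$, so

$$|F_l(z)-F_l(z_l)|\ge P(W_l\in J,\ W_l<z).$$

For $l>k$, it lies to the right, and the same bound holds with $W_l>z$. Keeping only the $k$th summand of (2), restricted to $J$, we obtain

$$(r+1)\Delta_{ij}\ge\frac{\gamma^2}2\,P(W_1,\dots,W_r\in J,\ W_1<\dots<W_r).$$

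Sum this inequality over the $r!$ labellings of $S$. ∎

*Proof of (a).* Assume $\delta>0$. At some point $z^*$, two distribution functions differ by at least $\delta$. Retain these two statuses and any $r$ others.

Among the $r+2$ values $F_k(z^*)$, two consecutive ones, say $w$ and $w+g$, satisfy $g\ge\delta/(r+1)$. Let $\mathcal H$ contain the retained statuses with $F_k(z^*)\ge w+g$, and let $\mathcal L$ contain those with $F_k(z^*)\le w$. By continuity, there are $z_-<z^*<z_+$ with

$$\max_{k\in\mathcal H}F_k(z_-)=w+\frac{2g}3,\qquad \min_{k\in\mathcal L}F_k(z_+)=w+\frac g3 .$$

Let $i$ attain this maximum and $j$ this minimum. On $J=[z_-,z_+]$, monotonicity gives $F_i-F_j\ge g/3$. Every status in $\mathcal H$ has probability at least $g/3$ on $[z_-,z^*]$, and every status in $\mathcal L$ has probability at least $g/3$ on $[z^*,z_+]$. Lemma 1 now gives

$$\Delta\ge\frac{(g/3)^{r+2}}{2\,(r+1)!}\ge c_r\delta^{r+2}.$$

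*Proof of (b).* If $F_i\ne F_j$, then $|F_i-F_j|$ is bounded away from zero on an interval of positive length. Every status gives this interval positive probability. With at most $K-2$ crossings, Lemma 1 would give $\Delta_{ij}>0$, contrary to the hypothesis.

*Proof of (c).* Let $L_s$ be the Legendre polynomial of degree $s\ge1$ on $[0,1]$, normalized so that $|L_s|\le1$. For $0<b\le1$, give status 1 the density $1+\frac12L_s(z/b)I(z\le b)$ on $[0,1]$, and make the other statuses uniform.

By Rodrigues' formula, $\int_0^xL_s$ has exactly $s-1$ zeros in $(0,1)$, all simple. Hence $F_1$ crosses each other distribution function $s-1$ times, and $\delta$ is a positive constant times $b$. If $\sigma$ places status 1 in position $a+1$, then

$$V_\sigma-\frac1{K!}=\frac12\int_0^bL_s(z/b)\,\frac{z^a(1-z)^{K-1-a}}{a!\,(K-1-a)!}\,dz .$$

Monomials of degree below $s$ contribute zero, and each other monomial contributes $O(b^{s+1})$. Taking $s=K$ and $b=1$ gives the invisible marker. Taking $s=r+1$ and $b\downarrow0$ gives $\Delta=O(\delta^{r+2})$. ∎

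### A.3 Proof of Corollary 1

Independence implies invisibility, so only the converse needs proof. In (i), the difference between two distribution functions either vanishes or has the sign of a fixed affine function. There is at most one crossing, and Theorem 1(a) applies.

In (ii) and (iii), the distributions are mutually absolutely continuous. If $F_k$ and $F_K$ cross at least $s\ge1$ times, the increments of $F_k-F_K$ alternate in sign over $s+2$ consecutive intervals. Thus $dF_k/dF_K-1$ changes sign at least $s+1$ times. Also, $dF_k/dF_K$ is proportional to

$$\frac{P(Y=k\mid Z=z)}{P(Y=K\mid Z=z)}.$$

In (ii), $dF_k/dF_K-1$ has at most $K-1$ sign changes, so there are at most $K-2$ crossings. In (iii), the displayed ratio equals

$$\int_0^{t_0}\exp\Big[\beta_kz+\sum_c\{\Lambda_c(t_0)-\Lambda_c(t)\}e^{\beta_cz}\Big]\,d\Lambda_k(t),$$

which is convex in $z$. There are then at most two sign changes, and hence at most one crossing. In both cases Theorem 1(b) shows that invisibility forces $F_k=F_K$ for every $k$. ∎

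### A.4 Proof of Theorem 2

Put $m=K-1$. For a polynomial $q$ of degree at most $m$, let $\tilde q$ be its polar form (Ramshaw 1989). This is the unique symmetric function on $\mathbb R^m$ that is affine in each argument and satisfies $\tilde q(v,\dots,v)=q(v)$.

The next lemma controls the error made by treating unequal distribution functions as equal. Related bounds on symmetric polynomials of centred vectors appear in Roos (2015). The growth rate $\exp\{O(d^2/m)\}$ that it gives for Bernstein coefficients also appears in Vinayak et al. (2019).

**Lemma 2** *Let $q$ have degree at most $d$, where $1\le d\le m$. Let $a\in\mathbb R^m$ have mean $v$ and satisfy $|a_l-v|\le s$ for all $l$. If $|q-c|\le M$ on $[v-b,v+b]$ for some constant $c$, then*

$$|\tilde q(a)-q(v)|\le My^2e^{y^2/2},\qquad y^2=\frac{e^3d^2s^2}{b^2m}.$$

*Proof.* We may assume $s>0$. Put $x_l=a_l-v$, and let $e_k$ denote the $k$th elementary symmetric polynomial. Taylor's formula and uniqueness of the polar form give

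$$\tilde q(a)=\sum_{k=0}^d\frac{q^{(k)}(v)}{k!}\,\frac{e_k(x)}{\binom mk}.$$

The term $k=1$ vanishes because $\sum_lx_l=0$. For complex $w$, the arithmetic–geometric mean inequality gives

$$\prod_l|1+wx_l|^2\le(1+|w|^2s^2)^m\le e^{m|w|^2s^2}.$$

Cauchy's estimate on the circle $|w|^2=k/(ms^2)$, together with $\binom mk\ge(m/k)^k$, yields

$$\frac{|e_k(x)|}{\binom mk}\le\Big(\frac{eks^2}{m}\Big)^{k/2}.$$

Bernstein's inequality for the growth of a polynomial off an interval gives

$$|q(v+bw)-c|\le M\big(|w|+\sqrt{1+|w|^2}\big)^d\le Me^{d|w|}.$$

Cauchy's estimate on $|w|=k/d$ then yields $|q^{(k)}(v)|/k!\le M\{ed/(bk)\}^k$.

The $k$th term is therefore at most $M(y/\sqrt k)^k\le My^k/\sqrt{k!}$ in absolute value. Finally, by the Cauchy–Schwarz inequality,

$$\sum_{k\ge2}\frac{y^k}{\sqrt{k!}}\le y^2\Big(\sum_{j\ge0}\frac{y^{2j}}{j!}\Big)^{1/2}\Big(\sum_{j\ge0}\frac1{(j+1)(j+2)}\Big)^{1/2}=y^2e^{y^2/2}.\qquad∎$$

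**Lemma 3** *Let $0<b\le1$, $v_0\in[0,1]$ and $d\ge1$. There are polynomials $q^\pm$ of degree at most $d$ such that, on $[-b,1+b]$,*

$$q^-(v)\le I(v<v_0)\le I(v\le v_0)\le q^+(v),\qquad |q^\pm(v)|\le3,$$

$$q^+(v)-q^-(v)\le\frac{18}{(d+1)^2(v-v_0)^2},$$

*and $\big|\int_0^1q^\pm-v_0\big|\le(\tfrac12+b)\pi/(d+1)$.*

*Proof.* We use Selberg's polynomials (Vaaler 1985; Montgomery 1994, Chap. 1). For an arc $A$ of $\mathbb R/2\pi\mathbb Z$ with endpoints $\alpha,\beta$, there are real trigonometric polynomials $S^\pm$ of degree at most $d$ satisfying

$$S^-\le I_A\le S^+,\qquad \int_0^{2\pi}|S^\pm-I_A|\,d\theta=\frac{2\pi}{d+1},$$

$$S^+(\theta)-S^-(\theta)=f(\theta-\alpha)+f(\theta-\beta),\qquad f(\theta)=\Big[\frac{\sin\{(d+1)\theta/2\}}{(d+1)\sin(\theta/2)}\Big]^2\le1 .$$

Write $v=\frac12+(\frac12+b)\cos\theta$, and let $\theta_0\in(0,\pi)$ correspond to $v_0$. Take $A=[\theta_0,2\pi-\theta_0]$ and replace $S^\pm$ by their even parts. These are polynomials $q^\pm$ in $v$.

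The inequalities at $v_0$ follow by continuity, and $|q^\pm|\le3$ follows from $q^+-q^-\le2$. The decay bound follows from $|\sin\{(\theta\pm\theta_0)/2\}|\ge|v-v_0|/3$. The integral bound follows by integrating over $0\le\theta\le\pi$ and using $|dv|\le(\frac12+b)\,d\theta$. ∎

*A basic inequality.* Fix a status $k$. Let $a(z)=(F_l(z))_{l\ne k}$, and let $H(z)$ be the mean of these $m$ coordinates. Each coordinate is within $2\delta$ of $H(z)$. Also $F_k-\bar F=(m/K)(F_k-H)$.

Let $R$ be the number of other $W$'s below $W_k$, and let $g_q(j)$ be the value of $\tilde q$ at a zero–one vector with $j$ ones. Since $\tilde q$ is affine in each argument, independence gives

$$E\tilde q\{a(W_k)\}=Eg_q(R).$$

When all statuses have the uniform distribution, $R$ is uniform and the left side is $\int_0^1q$. In general, the law of $R$ is within $\Delta$ of the uniform law in $\ell_1$ distance. Hence

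$$\Big|E\tilde q\{a(W_k)\}-\int_0^1q\Big|\le\Delta\max_j|g_q(j)|.$$

Fix $z$, and apply Lemma 3 with $v_0=H(z)$ and $d\le m$. Monotonicity of $H$ gives $Eq^-\{H(W_k)\}\le F_k(z)\le Eq^+\{H(W_k)\}$. Therefore

$$|F_k(z)-\bar F(z)|\le\frac{(\frac12+b)\pi}{d+1}+\max_{q=q^\pm}\Big[E\big|\tilde q\{a(W_k)\}-q\{H(W_k)\}\big|+\Delta\max_j|g_q(j)|\Big].\tag{3}$$

*Proof of (a).* Take $C_0=4\times10^5$, so that $m\delta\ge2\times10^5$ and $m\ge 2\times10^5$. Choose $k$ and $z$ attaining $\delta$, and use $b=1$ and $d=\lfloor15/\delta\rfloor\le m$. The first term on the right of (3) is at most $0.315\,\delta$.

Apply Lemma 2 with $M=3$ and $s=2\delta$. Here $y^2\le900e^3/m<0.091$, so the expectation in (3) is at most $57000/m\le0.285\,\delta$.

Apply Lemma 2 again, now to zero–one vectors with $s=1$. This gives $|g_q(j)|\le3\exp(31d^2/m)$. Substituting these bounds in (3), we obtain

$$0.4\,\delta\le3\Delta\exp\{6975/(m\delta^2)\}.$$

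Since $m\ge K/2$, part (a) follows.

*Upper bound in (c).* Suppose that $\Delta=0$. By (a), $\delta<C_0/K$. Fix $0<\rho\le b\le1$ and use (3) with $d=m$.

Lemma 2, with $M=3$ and $s=2\delta$, bounds the variable inside the expectation by $C_1/(b^2K)$ for all $K$ large enough in terms of $b$. Here $C_1$ is absolute.

Since $|F_k-H|\le2\delta$, the event $|H(W_k)-v_0|\le2\rho$ has probability at most $4\rho+4\delta$. Outside this event, Lemma 3 shows that $q^\pm$ is within $18/(K\rho)^2$ of a constant on the interval of radius $\rho$ around $H(W_k)$. Lemma 2 then improves the bound to $O_\rho(K^{-3})$. Thus (3) gives

$$K\delta\le\Big(\frac12+b\Big)\pi+\frac{4C_1\rho}{b^2}+o(1),$$

uniformly over invisible markers. Let $K\to\infty$, then $\rho\to0$, and then $b\to0$.

*Lower bound in (c).* Give status 1 the law $\mu_N$ of the $N$-point Gauss–Legendre rule on $[0,1]$, and make the other statuses uniform. This rule integrates polynomials of degree below $2N$ exactly. By symmetry among the other statuses,

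$$\Delta=\sum_{j=0}^m\Big|\int\binom mjv^j(1-v)^{m-j}\,d\mu_N(v)-\frac1K\Big|.\tag{4}$$

The marker is therefore invisible when $2N\ge K$. Moreover, an atom of mass $w$ forces $\delta\ge(1-1/K)w/2$.

Take $N$ to be the smallest odd integer with $2N\ge K$. By the standard formula for Gauss–Legendre weights (Szegő 1975, Chap. 15) and Stirling's formula, the central atom has mass

$$w=\Big\{N\binom{N-1}{(N-1)/2}2^{-(N-1)}\Big\}^{-2}\sim\frac\pi{2N}\sim\frac\pi K .$$

This proves the lower bound.

*Proof of (b).* Use the same construction with $N=\lfloor1/(4\delta_0)\rfloor\ge1/(8\delta_0)$. Some atom has mass at least $1/N$, so $\delta\ge1/(4N)\ge\delta_0$. By (4), $\Delta=\int B\,d\mu_N-\int_0^1B$, where

$$B(v)=\sum_j\pm\binom mjv^j(1-v)^{m-j}$$

for suitable signs. For $v=\cos^2(\theta/2)$ with complex $\theta$,

$$|B(v)|\le(|v|+|1-v|)^m=\cosh^m(\operatorname{Im}\theta)\le e^{m(\operatorname{Im}\theta)^2/2}.$$

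Write $B=B_0+2\sum_{j=1}^mB_j\cos j\theta$. Shifting the contour in the Fourier integral by $j/m$ gives $|B_j|\le e^{-j^2/(2m)}$.

The function $\cos j\theta$ is a polynomial of degree $j$ in $v$, bounded by one on $[0,1]$. Terms with $j<2N$ are thus integrated exactly, and

$$\Delta\le4\sum_{2N\le j\le m}e^{-j^2/(2m)}\le4Ke^{-2N^2/K}\le4K\exp\{-1/(32K\delta_0^2)\}.\qquad∎$$

### A.5 Proof of Theorem 3

First replace $\hat G$ by $G$, and call the resulting weights $w_{ik}$. Independent censoring gives $E(w_{ik}\mid T_i,\epsilon_i,\mathbf Z_i)=I(Y_i=k)$.

After division by the number of index tuples, the numerator and denominator of $\hat V_{l\sigma}$ are U-statistics with kernels in $[0,G(t_0)^{-K}]$. Their means are $V_{l\sigma}\prod_kP(Y=k)$ and $\prod_kP(Y=k)>0$. By Hoeffding (1963), each differs from its mean by more than $x$ with probability at most

$$2\exp\{-2\lfloor n/K\rfloor x^2G(t_0)^{2K}\}.$$

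A union bound gives an error of $O_P\{\sqrt{\log(2p)/n}\}$ for the ratio, uniformly in $l$ and $\sigma$.

Since $P(X>t_0)>0$, the Kaplan–Meier estimator satisfies $\sup_{t\le t_0}|\hat G(t)-G(t)|=O_P(n^{-1/2})$ (Bitouzé et al. 1999). Restoring $\hat G$ multiplies every weight by $1+O_P(n^{-1/2})$, uniformly over subjects. Each $\hat V_{l\sigma}$ is a weighted average of numbers in $[0,1]$, so it changes by $O_P(n^{-1/2})$, uniformly in $l$ and $\sigma$. Hence, with probability tending to one,

$$\max_{l,\sigma}|\hat V_{l\sigma}-V_{l\sigma}|<\gamma_n/2 .$$

Theorem 1(a) gives $U_l\ge2\gamma_n$ for $l\in\mathscr M^*$, so all these markers are selected on this event. Conversely, every selected marker has $U_l>\gamma_n/2$. This excludes markers independent of $Y$ and gives the bound on $|\hat{\mathscr M}|$. ∎
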